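# A Short Proof of the Local Minimum Criterion for the L₁-Penalized Normal Loglikelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chang and Tsay gave a criterion for a lasso solution to be a local minimizer of the L₁-penalized negative normal loglikelihood with the variance profiled out. We prove the criterion by completing one square and evaluating the objective along one line, in place of their computation with first and second directional derivatives. As in their work, the design has full column rank and a breakpoint involves a single variable. We take the penalties to be positive and the residual to be nonzero. The original statement can fail when its inequality holds with equality; we give a counterexample and the exact condition for that case. With a projection onto a cone, the same argument also gives a criterion for designs of any rank and breakpoints involving several variables.

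*Key words:* Breakpoint, L₁ penalty, Lasso, Local minimizer, Modified Cholesky decomposition, Penalized likelihood

## 1. Introduction

A covariance matrix of large dimension can be estimated through a sequence of regressions, one for each row of its modified Cholesky factor; see Pourahmadi [8]. To make the factor sparse, Huang et al. [5] added an $L_1$ penalty to the negative normal loglikelihood. After the residual variance is profiled out, each row leads to the problem

$$\text{minimize}\quad g(\beta)=n\log\|y-X\beta\|^2+\xi\sum_{k=1}^m w_k|\beta_k|, \tag{1}$$

where $y$ is an $n\times1$ response, $X=[x_1,\dots,x_m]$ is the design matrix, and the $w_k$ are weights. This problem is not convex and may have several local minima. Sun and Zhang [10] and Yu and Bien [11] studied convex ways to estimate the coefficients and the variance together, but their objectives differ from (1).

Chang and Tsay [2] observed that every local minimizer of (1) solves, for some $\lambda$, the weighted lasso problem

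$$\text{minimize}\quad \|y-X\beta\|^2+\lambda\sum_{k=1}^m w_k|\beta_k|. \tag{2}$$

Their main result on (1), Proposition 2.1 of [2], goes in the opposite direction. It says that a solution of (2) locally minimizes (1), for the matching $\xi$, exactly when an explicit quantity $\kappa$ is at most 1. All local minima can then be read off the lasso path.

The proof in [2] is the only one we know. It differentiates $g$ twice along an arbitrary ray, carries correction terms for breakpoints, and reduces the question to the semidefiniteness of a rank-one modification of a Gram matrix. It concludes from nonnegative second derivatives along rays, which is in general only a necessary condition. Second-order theory, as in Rockafellar and Wets [9, Theorem 13.24] or Cui et al. [3, Proposition 4], can supply the missing sufficiency for $\kappa<1$, but it does not decide the case $\kappa=1$.

In this paper, we compare points according to how much they change the penalty. In suitable units, a point that raises the penalty by $t$ improves on the lasso solution exactly when its residual sum of squares is below $e^{-t}$. Completing a square bounds that sum from below by a quadratic in $t$, and along one line the sum equals another quadratic in $t$. The criterion comes from comparing the two with $e^{-t}$.

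Under the hypotheses of [2], this proves the criterion in both directions for $\kappa\ne1$. At $\kappa=1$ the original statement is false in general, and we prove the correct one.

The ingredients are familiar. The direction we use is that of the homotopy algorithm of Osborne et al. [6] and the LARS-lasso algorithm of Efron et al. [4]. Bounding the penalty by an inner product with a residual is the usual lasso duality argument; see Osborne et al. [7]. The cone used for simultaneous breakpoints comes from the path algorithm of Bringmann et al. [1, Theorem 4]. Our contribution is the bound (8) below, with the step along the path set equal to the change in the penalty, and its use for (1). No result of these papers is assumed.

Section 2 contains the criterion, its proof, and the counterexample. Section 3 removes the assumptions on the rank and the breakpoints, and is not needed for Section 2. Section 4 compares the two proofs.

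## 2. The Local Minimum Criterion

### 2.1. Notation

Throughout, $\lambda>0$, all $w_k>0$, and $\hat\beta$ is a solution of (2) with residual $r=y-X\hat\beta\neq0$. The matching penalty in (1) is

$$\xi=n\lambda/\|r\|^2 .$$

Adding $h$ to $\hat\beta_k$ changes the objective of (2) by

$$-2hx_k'r+h^2\|x_k\|^2+\lambda w_k\big(|\hat\beta_k+h|-|\hat\beta_k|\big)\ge0.$$

Dividing by $|h|$ and letting $h\to0$ from either side gives the usual optimality conditions

$$2|x_k'r|\le\lambda w_k\ \text{ for all }k,\qquad 2x_k'r=\lambda w_k\,\mathrm{sign}(\hat\beta_k)\ \text{ if }\hat\beta_k\ne0. \tag{3}$$

Define

$$\mathcal A=\{k:2|x_k'r|=\lambda w_k\},\qquad \mathcal Z=\{k\in\mathcal A:\hat\beta_k=0\},$$

and let $S_{\mathcal A}$ be the diagonal matrix of the signs $s_k=\mathrm{sign}(x_k'r)$, $k\in\mathcal A$. In this section we adopt the setting of [2]: $X$ has full column rank, and either $\mathcal Z=\emptyset$ or $\hat\beta$ is a *breakpoint* with $\mathcal Z=\{l\}$.

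Let $p$ be the orthogonal projection of $r$ onto the span of $X_{\mathcal A}$. Then $p=Xd$, where $d$ vanishes outside $\mathcal A$ and

$$d_{\mathcal A}=(X_{\mathcal A}'X_{\mathcal A})^{-1}X_{\mathcal A}'r=\tfrac{\lambda}{2}(X_{\mathcal A}'X_{\mathcal A})^{-1}S_{\mathcal A}w_{\mathcal A}.$$

The quantity in the criterion of [2] is

$$\kappa=\frac{\xi\lambda}{2n}\,w_{\mathcal A}'S_{\mathcal A}(X_{\mathcal A}'X_{\mathcal A})^{-1}S_{\mathcal A}w_{\mathcal A}=\frac{2\|p\|^2}{\|r\|^2}. \tag{4}$$

If $\mathcal A=\emptyset$, we set $p=0$ and $\kappa=0$.

### 2.2. The Criterion and Its Proof

**Proposition 2.1.** *Suppose that $X$ has full column rank and $|\mathcal Z|\le1$.*

*(a) If $\kappa<1$, and in particular if $\mathcal A=\emptyset$, then $\hat\beta$ is a local minimizer of (1).*

*(b) If $\kappa>1$, then $\hat\beta$ is not a local minimizer of (1).*

*(c) If $\kappa=1$, then $\hat\beta$ is a local minimizer of (1) if and only if $\mathcal Z=\{l\}$ and $s_ld_l>0$.*

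*When $\mathcal A\ne\emptyset$, these three cases occur according as $\lambda$ is the smaller, the larger, or the double root of the quadratic equation in $\mu$*

$$\mu=\frac{\xi}{n}\Big(y'y-y'X_{\mathcal A}(X_{\mathcal A}'X_{\mathcal A})^{-1}X_{\mathcal A}'y\Big)+\frac{\xi\mu^2}{4n}\,w_{\mathcal A}'S_{\mathcal A}(X_{\mathcal A}'X_{\mathcal A})^{-1}S_{\mathcal A}w_{\mathcal A}. \tag{5}$$

*Proof.* Dividing $y$ and $X$ by $\|r\|$, and $\lambda$ by $\|r\|^2$, leaves $\hat\beta$, $\xi$, $d$ and $\kappa$ unchanged and shifts $g$ by a constant. So assume $\|r\|=1$. Then $\xi=n\lambda$ and $r'p=\|p\|^2=\kappa/2$. Put

$$P(\beta)=\lambda\sum_kw_k|\beta_k|,\qquad u=\beta-\hat\beta,\qquad t=P(\beta)-P(\hat\beta),$$

so that $t\to0$ as $\beta\to\hat\beta$. Since $g(\beta)-g(\hat\beta)=n\big(\log\|r-Xu\|^2+t\big)$, we have $g(\beta)\ge g(\hat\beta)$ if and only if

$$\|r-Xu\|^2\ \ge\ e^{-t}=1-t+\tfrac12t^2-\tfrac16t^3+O(t^4). \tag{6}$$

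(a) For $k\in\mathcal A$ we have $x_k'p=x_k'r$, and for $k\notin\mathcal A$ the inequality in (3) is strict. Hence, for small $|t|$,

$$2|x_k'(r-tp)|\le(1-t)\lambda w_k\ \text{ for all }k,\qquad 2x_k'(r-tp)=(1-t)\lambda w_ks_k\ \text{ if }\hat\beta_k\ne0. \tag{7}$$

Thus $2(r-tp)'X\beta\le(1-t)P(\beta)$, with equality when $\beta$ is replaced by $\hat\beta$. Subtracting gives $2(r-tp)'Xu\le(1-t)t$. Completing the square,

$$\begin{aligned}\|r-Xu\|^2&=1-2(r-tp)'Xu+\|Xu-tp\|^2-t^2\|p\|^2\\&\ge1-t+\big(1-\|p\|^2\big)t^2.\end{aligned} \tag{8}$$

If $\kappa<1$, the coefficient of $t^2$ exceeds $1/2$, so (6) holds for all $\beta$ near $\hat\beta$.

(b) Take $u=hd$ with $h\neq0$ small, choosing its sign so that $hs_ld_l\ge0$ if $\mathcal Z=\{l\}$. Then $|\beta_k|=s_k\beta_k$ for all $k\in\mathcal A$, so $t=2r'Xu=\kappa h$ and

$$\|r-Xu\|^2=\|r-hp\|^2=1-t+\frac{t^2}{2\kappa}. \tag{9}$$

If $\kappa>1$, this violates (6).

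(c) Let $\kappa=1$. Unless $\mathcal Z=\{l\}$ and $s_ld_l>0$, we may take $h<0$ in (9). Then $t<0$, and (6) is violated because of its cubic term.

Suppose now that $\mathcal Z=\{l\}$ and $s_ld_l>0$. For small $t\ge0$, (8) already implies (6). For $t<0$, choose $v$ with $x_l'v=s_l$ and $x_k'v=0$ for $k\neq l$. Since $p'v=s_ld_l>0$, we can fix $\epsilon>0$ such that $\tilde p=p-\epsilon v$ has $\|\tilde p\|^2<1/2$. Replacing $p$ by $\tilde p$ in (7) affects only the index $l$, where it lowers the positive number $2s_lx_l'(r-tp)$ by $2\epsilon|t|$. So for small $t<0$, (7) and hence (8) hold with $\tilde p$, and (6) follows.

Finally, $r-p$ is the least squares residual of $y$ on $X_{\mathcal A}$, so the expression in large parentheses in (5) equals $\|r\|^2-\|p\|^2$. By (4), equation (5) reads $\mu/\lambda=1-\kappa/2+(\kappa/2)(\mu/\lambda)^2$. Its roots are $\lambda$ and $\lambda(2/\kappa-1)$. □

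### 2.3. The Double Root

Proposition 2.1 of [2] counts every double root as a local minimizer. Part (c) shows that this fails at every double root that is not a breakpoint. One variable is enough to see both outcomes.

Let $n=2$, $m=1$, $X=(1,0)'$, $w_1=1$, $\lambda=2$, and $y=(b+1,1)'$ with $b\in\{0,1\}$. Then $\hat\beta=b$, $r=(1,1)'$, $\xi=2$, and $\kappa=1$. For $\beta>0$,

$$g'(\beta)=\frac{2(\beta-b)^2}{1+(b+1-\beta)^2}.$$

If $b=1$, then $g$ is strictly increasing on $(0,\infty)$, so $\hat\beta=1$ is not a local minimizer, contrary to the statement in [2]. If $b=0$, then $\hat\beta=0$ is a breakpoint with $s_1d_1=1$. It minimizes $g$, because $g$ decreases on $(-\infty,0)$ and increases on $(0,\infty)$.

## 3. Simultaneous Breakpoints and General Designs

We now allow any $X$ and any $\mathcal Z$, keeping $\lambda>0$, $w_k>0$ and $r\ne0$. The span of $X_{\mathcal A}$ is replaced by the cone

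$$K=\Big\{\sum_{k\in\mathcal A}a_kx_k:\ s_ka_k\ge0\text{ for }k\in\mathcal Z\Big\},$$

which is convex and, being finitely generated, closed. Let $p_+$ and $p_-$ be the points of $K$ and $-K$ nearest to $r$, and put $\kappa_\pm=2\|p_\pm\|^2/\|r\|^2$. As for any projection onto a closed convex cone,

$$r'p_\pm=\|p_\pm\|^2,\qquad \pm(r-p_\pm)'v\le0\quad\text{for }v\in K. \tag{10}$$

**Proposition 3.1.** *For any design $X$, the lasso solution $\hat\beta$ is a local minimizer of (1) if and only if $\kappa_+\le1$ and $\kappa_-<1$.*

*Proof.* Normalize and define $u$ and $t$ as before. Let $p_*=p_+$ if $t\ge0$ and $p_*=p_-$ if $t<0$. For $k\in\mathcal A$,

$$2s_kx_k'(r-tp_*)=(1-t)\lambda w_k+2t(r-p_*)'(s_kx_k).$$

By (10), the last term is at most zero, since $s_kx_k\in K$. It vanishes when $\hat\beta_k\ne0$, since then also $-s_kx_k\in K$. For small $|t|$ the left side is positive, and the indices outside $\mathcal A$ retain their strict inequalities. So (7) and (8) hold with $p_*$. If $\kappa_+\le1$ and $\kappa_-<1$, then (8) implies (6) for small $t$ of either sign.

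Conversely, write $p_\pm=Xa$, where $a$ vanishes outside $\mathcal A$ and $\pm s_ka_k\ge0$ for $k\in\mathcal Z$. Take $u=ha$ with $h$ small and $\pm h>0$. Then $|\beta_k|=s_k\beta_k$ on $\mathcal A$, so (10) gives $t=\kappa_\pm h$. When $\kappa_\pm>0$, it also gives (9) with $p_\pm$ and $\kappa_\pm$ in place of $p$ and $\kappa$. This violates (6) for $h>0$ if $\kappa_+>1$, and for $h<0$ if $\kappa_-\ge1$. □

The restriction $|\mathcal Z|\le1$ cannot be dropped from Proposition 2.1(b). Take $w_k=1$, $\lambda=4$, and

$$x_1=(1,2,1,0)',\quad x_2=(1,2,-1,0)',\quad x_3=(1,1,2,0)',\quad y=(2,0,0,1)'.$$

The columns are linearly independent, and

$$\|y-X\beta\|^2+4\sum_k|\beta_k|=5+\|X\beta\|^2+4\sum_k\big(|\beta_k|-\beta_k\big).$$

Hence $\hat\beta=0$, $\mathcal A=\mathcal Z=\{1,2,3\}$, $p=(2,0,0,0)'$, and $\kappa=8/5$. However, every $v\in K$ has $v_2\ge v_1\ge0$ and $v_4=0$, so $0\le r'v\le\sqrt2\,\|v\|$. By (10), $\kappa_+\le4/5$ and $\kappa_-=0$. Thus $\hat\beta$ is a local minimizer although $\kappa>1$.

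## 4. Discussion

For $\kappa\ne1$, the criterion of [2] rests on two displays: the completed square (8) and the evaluation (9). Neither requires derivatives of $g$, the semidefiniteness of a matrix, or continuity of the lasso path. The bound (8) holds on a whole neighborhood of $\hat\beta$, so no passage from rays to neighborhoods is needed. It is also derived in the same way for an empty active set, an ordinary point of the path, and a breakpoint.

The proof also explains the threshold. By (4), $\kappa=2\cos^2\theta$, where $\theta$ is the angle between the residual and the span of the active columns. In the setting of Section 2, a lasso solution is a local minimizer of (1) when $\theta>45^\circ$ and is not when $\theta<45^\circ$. The threshold is set by the quadratic coefficient of $e^{-t}$. At exactly $45^\circ$ the cubic term matters, and a second-derivative argument cannot detect it.
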